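\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\title[Optimal $L^2$ controls in nonlinear heat conduction]
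{Optimal $L^2$ controls for nondegenerate nonlinear heat conduction:
a one-sided bound gives regularity up to dimension four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider quadratic tracking for
$u_t-\dv(a(u)\nabla u)+b(u)|\nabla u|^2=f$ with controls in $L^2$. We assume that
$sb(s)\ge0$, that the diffusivity and the density of the material stay between positive
constants, and that the data are bounded, the initial state and final target being regular.
In dimension $d\ge3$ the cost is supercritical, and an arbitrarily small control can have
two states. We prove that, for $d\le4$ and under a one-sided constraint such as $f\ge0$,
every optimal control is nevertheless H\"older continuous and solves the optimality system.
The size of the data and the positive Tikhonov parameter are arbitrary. For $d\le4$ the
constraint can be dropped if the density is monotone, or if the squared ratio of its extreme
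values exceeds $1-4/d^2$, which is automatic for $d\le2$. For every $d\ge12$ we give an
example with a one-sided constraint whose unique optimal control is unbounded.
\end{abstract}

\maketitle

\section{Introduction}

Fix $T>0$ and a bounded smooth domain $\Omega\subset\R^d$, and write
$Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. This article concerns the
optimal choice of the source $f$ in
\begin{equation}\label{model}
\begin{cases}
u_t-\dv(a(u)\nabla u)+b(u)|\nabla u|^2=f & \text{in }Q,\\
u=0 & \text{on }\Sigma,\\
u(0)=u_0 & \text{in }\Omega.
\end{cases}
\end{equation}
The equation arises in the heat treatment of metals \cite{RLL,ML}. It is the energy balance
of a body with temperature-dependent properties, divided by the density. Normalized at
$u=0$, the density is
\[
\rho(s)=\exp\Big(-\int_0^s\frac{b}{a}\Big).
\]

Menezes and L\'imaco \cite{ML} proved existence of optimal controls and derived the
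optimality system for $d=1$, for small initial data and for controls that are small in
$H^1(0,T;L^2)$. They single out $d=2,3$ as their main open problem. In those dimensions,
Bonifacius, Hoppe, Meinlschmidt and Neitzel \cite{BHMN} treat gradient terms by
constraining the gradient of the state. For quasilinear equations without such terms, see
\cite{CC,BN}.

If the admissible controls are uniformly bounded, a classical change of unknown brings
\eqref{model} within standard parabolic theory in any dimension. The harder question is
whether the quadratic cost itself prevents optimal sources from concentrating. The closest
result we know is due to Casas and Wachsmuth \cite{CW}. They show that optimal $L^2$
controls are bounded, in every dimension, for semilinear equations whose nonlinearity has
a derivative bounded below. That hypothesis gives the adjoint equation a maximum principle.
For \eqref{model} this mechanism is absent, and we shall see that the answer depends on
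the dimension.

Given $\lambda>0$, $\gamma\ge0$ and $L\in[0,\infty]$, we minimize
\begin{equation}\label{problem}
J(u,f)=\frac12\|u-u_d\|_{L^2(Q)}^2+\frac\gamma2\|u(T)-u_T\|_{L^2(\Omega)}^2
+\frac\lambda2\|f\|_{L^2(Q)}^2
\end{equation}
over all pairs that solve \eqref{model} with
$f\in\mathcal U_{ad}=\{f\in L^2(Q):f\ge-L\}$. Thus $L=0$ describes a device that can only
heat, and $L=\infty$ means that there is no constraint.

\begin{remark}[Why dimension three is difficult]
For $L=\infty$, the function $q=f/\rho(u)$ formally satisfies
\[
-q_t-a(u)\Delta q=\rho'(u)\,q^2+\text{lower-order terms}.
\]
This is a backward equation of Fujita type, whose solutions may blow up. Moreover, a source
of size $R^{-2}$ on a parabolic cylinder of radius $R$ changes the state by an amount of
order one, at a cost of order $R^{d-2}$. The cost is therefore critical for $d=2$ and
supercritical for $d\ge3$.
\end{remark}

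The following hypotheses are in force throughout.
\begin{enumerate}
\item[(\textbf{A1})] $a\in C^2(\R)$, $0<a_0\le a\le a_1$, and $a'$ is bounded.
\item[(\textbf{A2})] $b\in C^2(\R)$, the function $sb(s)$ is nonnegative and bounded, and
$\rho_*:=\inf\rho>0$.
\item[(\textbf{A3})] $u_0,u_T\in W^{2,\infty}(\Omega)\cap H^1_0(\Omega)$ and
$u_d\in L^\infty(Q)$.
\end{enumerate}
The sign condition is that of \cite{ML}, and it gives $\rho_*\le\rho\le1$. At infinity we
ask for more than \cite{ML}, where polynomial growth is allowed.

\begin{example}
One may take $a=1$ and $b(s)=\mu s(1+s^2)^{-2}$ with any $\mu>0$; then
$\rho_*=e^{-\mu/2}$. Also, every pair $a,b$ admitted in \cite{ML} satisfies
(\textbf{A1})--(\textbf{A2}) after a modification outside any prescribed compact interval.
\end{example}

Our main result is Theorem~\ref{thm:main}. It states that, for $d\le4$, \emph{every optimal
control is H\"older continuous on $\overline Q$ and satisfies the optimality system},
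provided that one of the following holds:
\begin{enumerate}
\item[(\textbf{C1})] $L<\infty$;
\item[(\textbf{C2})] $L=\infty$ and $\rho$ is monotone, that is, $b$ vanishes on one of
the two half-lines;
\item[(\textbf{C3})] $L=\infty$ and $\rho_*^2>1-4/d^2$.
\end{enumerate}
There is no condition on $\lambda$ or on the size of the data. In (\textbf{C1}) and
(\textbf{C2}) the nonlinearity may be arbitrarily large. Condition (\textbf{C2}) covers a
material that expands on heating, with its density law extended by a constant to $u<0$.
The inequality in (\textbf{C3}) always holds for $d\le2$, and for $d=3$ it allows the
density to drop by a quarter.

Three further results delimit the theorem. For $d\ge3$, the state equation can have two
solutions for an arbitrarily small $f\ge0$ (Proposition~\ref{prop:two}). In the
unconstrained cases with $d=3,4$ left out above, we obtain partial regularity only
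(Corollary~\ref{cor:partial}). For $d\ge12$, the conclusion under (\textbf{C1}) is false
(Theorem~\ref{thm:singular}).

The proof has two main parts. First, we compare the optimal state with the solution of an
obstacle problem in which it is itself the obstacle. This gives global higher integrability
of $f$. Second, we use the opposite time directions of the two equations. The adjoint
equation carries any concentration of $f$ into the past. The state equation then shows that
concentration on infinitely many scales would make the state positive near the point, and
there the quadratic term has the good sign. At $t=0$ there is no past, and we use the
Hamiltonian instead. It bounds $q(0)$ in $L^2(\Omega)$, which excludes concentration when
$d\le4$.

Several tools are borrowed. Approximation by box-constrained problems with a proximal term
follows \cite{CW}. Obstacle problems serve as a substitute for the Calder\'on--Zygmund
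decomposition in \cite{BS,SS}. The integration over levels is Gehring's \cite{Ge}, with the
exponent of its sharp form \cite{DS}. The small-excess argument follows the scheme of
\cite{Gi,Ev}, and the use of the Hamiltonian to obtain regularity is familiar from
\cite{CV}. The singular example starts from an explicit blow-up profile in
\cite[Chapter IV]{SGKM}.

Section~\ref{sec:state} treats the state equation, and Section~\ref{sec:exist} existence
and the adjoint state. Higher integrability is proved in Section~\ref{sec:higher} and the
main theorem in Section~\ref{sec:char}. Section~\ref{sec:sing} contains the singular
example, and Section~\ref{sec:concl} lists what remains open. The longer estimates are
given in full in the appendices.

We write $z=(t,x)$, $s_\pm=\max(\pm s,0)$ and $p_d=\max\{2,(d+2)/2\}$. The space
$W^{2,1}_p$ consists of the functions with one time derivative and two space derivatives in
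$L^p$. For $z_0=(t_0,x_0)$ we use the two-sided cylinders
\[
Q_R(z_0)=\big((t_0-R^2,t_0+R^2)\times B_R(x_0)\big)\cap Q .
\]
The letters $c,C$ denote positive constants whose values may vary.

\section{The state equation}\label{sec:state}

\begin{definition}[State]
A \emph{state} for $f\in L^2(Q)$ is a function $u\in H^1(Q)$ that takes the initial and
boundary values in \eqref{model} and satisfies the equation in distributions.
\end{definition}

We use a transformation of Kirchhoff and Cole--Hopf type, which undoes the division by the
density:
\[
w=\int_0^u a\rho,\qquad \beta(w)=\int_0^u\rho,\qquad r(w)=\rho(u),\qquad m=r^2 .
\]
The maps $u\mapsto w$ and $\beta$ are bi-Lipschitz, with $\beta'(w)=1/a(u)$ and
$r'(w)=-b(u)/a(u)^2$. Hence $\beta''$ and $r'$ are bounded, $\rho_*\le r\le1$, and
$wr'(w)\le0$.

Since $b(u)|\nabla u|^2\in L^1(Q)$, we may test \eqref{model} with $\rho(u)\eta$ for
$\eta\in C_c^\infty(Q)$. The quadratic terms cancel, and we get
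\begin{equation}\label{weq}
\cP w:=\beta(w)_t-\Delta w=r(w)f .
\end{equation}
Testing \eqref{weq} with $\eta/\rho(u)$ gives back \eqref{model}. Let $w_0$ correspond to
$u_0$. By elliptic regularity, the pairs $(u,f)$ are in bijection with the elements of
\[
X=\{w\in W^{2,1}_2(Q):\ w=0\text{ on }\Sigma,\ w(0)=w_0\},
\]
the control being $f_w:=\cP w/r(w)$. If $v=\beta(w)$ and $A=a(u)$, then also
$\cP w=v_t-\dv(A\nabla v)$.

We record the linear results that we need. In all of them $A$ is measurable and
$a_0\le A\le a_1$.
\begin{enumerate}
\item[(L1)] (De Giorgi--Nash \cite[Chapter III]{LSU}; Aronson \cite{Ar}.) A weak solution
of $v_t-\dv(A\nabla v)=h\in L^p$, $p>p_d$, is locally H\"older continuous, with norm at
most $C(\|v\|_{L^2}+\|h\|_{L^p})$. This holds up to any part of the parabolic boundary
carrying Lipschitz data, whose norm is then added. The Green function of
$(0,T)\times B$, for a ball $B$, has a positive lower bound for points in a compact subset
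of $B$ and times separated by a fixed positive amount. The constants depend on $A$ only
through $a_0,a_1$.
\item[(L2)] (\cite[Theorem IV.9.1, Lemma II.3.3]{LSU}.) Let $A\in C(\overline Q)$,
$p>p_d$ and $V,h\in L^p(Q)$. Then $y_t-A\Delta y+Vy=h$, with parabolic boundary values
given by a $W^{2,1}_p$ function, has a unique solution in
$W^{2,1}_p(Q)\subset C(\overline Q)$. Also, $W^{2,1}_2(Q)\subset L^{d+1}(Q)$ for $d\le4$.
\item[(L3)] (Aleksandrov--Krylov \cite[Chapter VII]{Li}.) If $y\in W^{2,1}_{d+1}(Q)$ and
$y_t-A\Delta y\ge-c|y|-|G|$ a.e.\ in $\{y<0\}$, then
$y\ge-C(\|y_-\|_{L^\infty(\partial_pQ)}+\|G\|_{L^{d+1}})$. Here $\partial_pQ$ is the
parabolic boundary, and the same $C$ serves for shorter time intervals.
\item[(L4)] (Krylov--Safonov \cite[Chapter VII]{Li}.) Let $0<t_1<t_2<t_3\le t_4$, and let
$0\le y\in W^{2,1}_{d+1}$ satisfy $y_t-A\Delta y+cy\ge-|G|$ in $(0,t_4)\times B_2$. Then,
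for some $\vartheta>0$,
\[
\Big(\int_{(t_1,t_2)\times B_1}y^\vartheta\Big)^{1/\vartheta}
\le C\Big(\inf_{[t_3,t_4]\times B_1}y+\|G\|_{L^{d+1}}\Big).
\]
\end{enumerate}
In (L3) and (L4) the constants depend only on $a_0,a_1,c$ and the geometry.

\begin{lemma}[The operator $\cP$]\label{lem:P}\leavevmode
\begin{enumerate}
\item[(a)] For $w\in X$, $\|w\|_{W^{2,1}_2}\le C(1+\|\cP w\|_{L^2})$. If
$w_n\rightharpoonup w$ in $X$, then $w_n\to w$ in $C([0,T];L^2(\Omega))$, while
$\cP w_n\rightharpoonup\cP w$ and $f_{w_n}\rightharpoonup f_w$ in $L^2(Q)$.
\item[(b)] If $H(z,s)$ is a Carath\'eodory function dominated by a fixed element of
$L^2(Q)$, then $\cP w=H(z,w)$ has a solution in $X$.
\item[(c)] If $w,\tilde w\in W^{2,1}_2(Q)$ and $w\le\tilde w$ on $\partial_pQ$, then for
all $t$
\begin{equation}\label{kato}
\int_\Omega\big(\beta(w)-\beta(\tilde w)\big)_+(t)
\le\int_0^t\!\!\int_{\{w>\tilde w\}}(\cP w-\cP\tilde w).
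\end{equation}
In particular $\cP:X\to L^2(Q)$ is bijective, and a bounded control has exactly one state.
\item[(d)] If $w\in X$ and $\cP w\in L^p(Q)$ with $p_d<p<\infty$, then
$w\in W^{2,1}_p(Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiplying $A^{-1}y_t-\Delta y=h$ by $y_t$ gives, for $y=0$ on $\Sigma$,
\begin{equation}\label{L2}
\|y\|_{W^{2,1}_2}\le C\big(\|h\|_{L^2}+\|y(0)\|_{H^1_0}\big).
\end{equation}
Together with the Aubin--Lions lemma, this proves (a). By the method of continuity, it also
shows that this linear problem is solvable for measurable $A$. For (b), apply Schauder's
theorem in $L^2(Q)$ to the map that sends $\bar w$ to the solution of
$\beta'(\bar w)w_t-\Delta w=H(z,\bar w)$. For (c), test the difference of the equations
with $\min\{1,j(w-\tilde w)_+\}$ and let $j\to\infty$. Uniqueness for bounded $f$ then
follows from Gronwall's lemma. In (d), $w$ is continuous by (L1), and (L2) applies to
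$w_t-A\Delta w=A\,\cP w$.
\end{proof}

\begin{remark}[Prescribing $r$]\label{rem:r}
Let $r$ be smooth, positive and nondecreasing, equal to $1$ on $[0,\infty)$ and constant
near $-\infty$. Put $a=1$, $u=\int_0^w1/r$ and $b(u)=-r'(w)$. Then $b\in C_c^\infty(\R)$
satisfies (\textbf{A2}), the density $\rho(u)=r(w)$ is monotone, and
$\cP=\partial_t-\Delta$.
\end{remark}

The next result explains why we minimize over pairs. In general there is no single-valued
control-to-state map on any ball around $0$ in $L^2(Q)$.

\begin{proposition}[Two states for one control]\label{prop:two}
Let $d\ge3$, $\Omega=B_2$, $T=1$ and $a=1$. There are $b$ and $u_0$ as in
{\rm(\textbf{A2})--(\textbf{A3})}, and controls $f\ge0$ of arbitrarily small $L^2$ norm,
each of which has at least two states.
\end{proposition}

\begin{proof}
For $\tau<1$ let $f=1/t$ on $S=\{|x|^2<t<\tau\}$ and $f=0$ elsewhere. Then
$\|f\|_{L^2}^2=C\tau^{d/2-1}$. Let $Z_t-\Delta Z=f$ with zero data. We have
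$c_1\le Z\le c_2$ on $S$, with positive constants independent of $\tau$. The upper bound
holds because
\[
Z(t,x)\le C\int_0^t s^{-1}\min\{1,(s/(t-s))^{d/2}\}\,ds,
\]
which does not depend on $t$. The lower bound follows by scaling from the contribution of
the times in $(t/4,t/2)$, using the Green function of $B_{2\sqrt t}$.

Take $w_0\in C_c^\infty(\Omega)$ equal to $-c_1$ near $0$, and let $w^0$ be its Dirichlet
heat flow. For small $\tau$ we have $|w^0+c_1|\le c_1/6$ on $S$. Put $\eps=c_1/(6c_2)$. In
Remark~\ref{rem:r} choose $r=\eps$ on $(-\infty,-2c_1/3]$ and $r=1$ on $[-c_1/3,\infty)$.
Then both $w^0+Z$ and $w^0+\eps Z$ solve \eqref{weq}.
\end{proof}

\section{Optimal control problem: existence and the adjoint state}\label{sec:exist}

After division by $\lambda$, problem \eqref{problem} consists in minimizing
\[
\cJ(w)=\frac12\int_Qf_w^2+\cT(w),\qquad
\cT(w)=\frac1{2\lambda}\|u-u_d\|_{L^2(Q)}^2
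+\frac\gamma{2\lambda}\|u(T)-u_T\|_{L^2(\Omega)}^2,
\]
over $\{w\in X:f_w\ge-L\}$. We call a minimizer \emph{optimal}.

\begin{theorem}[Existence]\label{thm:exist}
An optimal $w$ exists in every dimension.
\end{theorem}

\begin{proof}
The state with $f=0$ is admissible. By Lemma~\ref{lem:P}(a), minimizing sequences are
bounded, the constraint is weakly closed, and $\cJ$ is weakly lower semicontinuous.
\end{proof}

The derivatives of the two integrands of $\cT$ with respect to $v=\beta(w)$ are $-g(w)$ and
$-g_T(w)$, where
\[
g(w)=\frac{u_d-u}{\lambda\rho(u)},\qquad
g_T(w)=\frac{\gamma\,(u_T-u(T))}{\lambda\rho(u(T))}.
\]
Since $b(s)$ and $sb(s)$ are bounded,
\begin{equation}\label{gbound}
|g(w)|\le C(1+|w|),\qquad \|g_T(w)\|_{H^1_0}\le C(1+\|w(T)\|_{H^1_0}).
\end{equation}

\begin{lemma}[The tracking term]\label{lem:track}
Let $d\le4$. On bounded subsets of $X$,
\[
|\cT(w)-\cT(\tilde w)|\le C\|\cP w-\cP\tilde w\|_{L^{4/3}(Q)}.
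\]
\end{lemma}

\begin{proof}
Let $e=\beta(w)-\beta(\tilde w)$ and $k=\cP w-\cP\tilde w$. Testing with $(-\Delta)^{-1}e$
gives
\[
\tfrac12\tfrac{d}{dt}\|e\|_{H^{-1}}^2+a_0\|e\|_{L^2}^2\le\|k\|_{H^{-1}}\|e\|_{H^{-1}}.
\]
As $L^{4/3}(\Omega)\subset H^{-1}(\Omega)$, we obtain
$\|e(T)\|_{H^{-1}}+\|e\|_{L^2(Q)}\le C\|k\|_{L^{4/3}(Q)}$. Now differentiate $\cT$ along
the segment from $\beta(w)$ to $\beta(\tilde w)$ and use \eqref{gbound}.
\end{proof}

\begin{lemma}[Differentiability at a regular state]\label{lem:adj}
Let $w\in X$ and $f=f_w\in L^p(Q)$, where $p_d<p<\infty$. There is a $C^1$ map $\mathcal F$
from an $L^p$ neighborhood of $f$ into $X\cap W^{2,1}_p(Q)$ that assigns a state to each
control, with $\mathcal F(f)=w$. Moreover $(\cT\circ\mathcal F)'(f)k=-\int_Qr(w)qk$, where
$q\in W^{2,1}_p(Q)$ solves, with $A=a(u)$,
\begin{equation}\label{adj}
-q_t-A\Delta q=Ar'(w)fq+g(w),\qquad q|_\Sigma=0,\qquad q(T)=g_T(w).
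\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:P}(d), $w\in W^{2,1}_p$. The map $(w,f)\mapsto\cP w-r(w)f$ is $C^1$ from
$W^{2,1}_p\times L^p$ to $L^p$. Its derivative in $w$ is
\[
y\mapsto\beta'(w)y_t-\Delta y+\big(\beta''(w)w_t-r'(w)f\big)y,
\]
which is invertible by (L2). The implicit function theorem provides $\mathcal F$.

The function $(u_T-u)/\rho(u)$ lies in $W^{2,1}_p$, by the chain rule and the
Gagliardo--Nirenberg inequality, and it vanishes on $\Sigma$. So (L2) solves \eqref{adj}.
Finally, $y=\mathcal F'(f)k$ satisfies $(\beta'(w)y)_t-\Delta y-r'(w)fy=r(w)k$. Multiply by
$q$ and integrate by parts.
\end{proof}

The task is therefore to show that optimal controls belong to $L^p(Q)$ for some $p>p_d$.

\section{Higher integrability of optimal controls}\label{sec:higher}

Our competitor cuts off the source at a given level. It then keeps heating at that level
wherever the new state lies below the old one.

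\begin{lemma}[Obstacle competitor]\label{lem:obst}
For $w\in X$ and $\kappa>0$ there is $w^\kappa\in X$ such that $w^\kappa\le w$ and
$\cP w^\kappa\le\kappa m(w^\kappa)$. With $E_\kappa=\{w^\kappa<w\}$, it satisfies
\[
\cP w^\kappa=\kappa m(w^\kappa)\ \text{ a.e.\ in }E_\kappa,\qquad
\cP w^\kappa=\cP w\ \text{ a.e.\ in }Q\setminus E_\kappa .
\]
\end{lemma}

\begin{proof}
Let $h=\cP w$ and $\theta_j(s)=\min\{1,(1+js)_+\}$. By Lemma~\ref{lem:P}(b) we can solve
the Lewy--Stampacchia penalization
\[
\cP w_j=\kappa m(w_j)-\big(\kappa m(w_j)-h\big)_+\theta_j(w_j-w).
\]
On $\{w_j>w\}$ the right-hand side is at most $h$, so $w_j\le w$ by \eqref{kato}. A
subsequence converges weakly in $X$, and a.e., to some $w^\kappa$. On $E_\kappa$ we have
$\theta_j(w_j-w)\to0$ a.e. Outside $E_\kappa$, the derivatives of $w$ and $w^\kappa$ agree
a.e.
\end{proof}

\begin{theorem}[Higher integrability]\label{thm:higher}
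Let $d\le4$, let $w$ be optimal, and let $f=f_w$. Suppose that there is
$\sigma>\max\{0,1-4/d^2\}$ such that
\begin{equation}\label{ratio}
m(w^\kappa)\ge\sigma\,m(w)\quad\text{a.e., for all }\kappa\ge\kappa_0>0.
\end{equation}
Then $f_+\in L^p(Q)$ for some $p>p_d$.
\end{theorem}

\begin{proof}
Fix $0<\eps<\min\{1,2/d\}$ with $1-\eps^2<\sigma$. Write $E=E_\kappa$ and
\[
\pi=\frac f{r(w)},\qquad d\nu=m(w)\,dz,\qquad I=\int_E\pi^2d\nu=\int_Ef^2,\qquad
\mu=\int_Em(w^\kappa)\,dz .
\]
Note that $\pi\le\kappa$ a.e.\ outside $E$.

\smallskip\noindent\emph{Step 1: a level-set inequality.}
Inequality \eqref{kato} gives the heat balance
\begin{equation}\label{mass}
\kappa\mu\le\int_E\pi\,d\nu .
\end{equation}
By Cauchy--Schwarz, $\kappa^2|E|\le CI$. Hence the $w^\kappa$ are bounded in $X$, and
\[
\|\cP w-\cP w^\kappa\|_{L^{4/3}}\le C|E|^{1/4}I^{1/2}\le C\kappa^{-1/2}I^{3/4}.
\]
The control of $w^\kappa$ equals $\kappa r(w^\kappa)>0$ on $E$ and $f$ elsewhere, so it is
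admissible. Optimality, Lemma~\ref{lem:track} and Young's inequality give, for each
$\delta>0$,
\[
I\le(1+\delta)\kappa^2\mu+C_\delta\kappa^{-2}.
\]
Choose $\delta$ with $(1-\delta)\sigma=1-\eps^2$. By \eqref{mass} and \eqref{ratio},
\[
I-2\kappa\int_E\pi\,d\nu\le-(1-\delta)\kappa^2\mu+C\kappa^{-2}
\le-(1-\eps^2)\kappa^2\nu(E)+C\kappa^{-2}.
\]
This says that $\int_E[(\pi-\kappa)^2-\eps^2\kappa^2]\,d\nu\le C\kappa^{-2}$. The integrand
is nonnegative where $\pi\le(1-\eps)\kappa$, and it is nonpositive on
$\{\pi>(1-\eps)\kappa\}\setminus E$. Therefore
\begin{equation}\label{level}
\int_{\{\pi>(1-\eps)\kappa\}}\big[(\pi-\kappa)^2-\eps^2\kappa^2\big]\,d\nu\le C\kappa^{-2}
\qquad(\kappa\ge\kappa_0).
\end{equation}

\smallskip\noindent\emph{Step 2: integration over the levels.}
Choose $p$ with $p_d<p<\min\{4,1+1/\eps\}$. Put $s_*=1/(1-\eps)$ and
\[
G(s)=\int_0^{\min(s,s_*)}\big[(1-\tau)^2-\eps^2\tau^2\big]\tau^{p-3}\,d\tau .
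\]
Since $(1-\eps^2)s_*^2=2s_*-1$ and $\eps(p-1)<1$,
\[
G(s_*)=\frac{2s_*^{p-2}}p\Big(\frac1{p-2}-\frac{s_*}{p-1}\Big)>0 .
\]
On $(0,s_*)$ the function $G$ first increases and then decreases. So
$0\le G(s)\le Cs^{p-2}$ for all $s>0$. Multiply \eqref{level} by $\kappa^{p-3}$ and
integrate over $(\kappa_0,N)$. As $p<4$,
\[
\int_{\{\pi>0\}}\pi^pG(N/\pi)\,d\nu
\le C+\int_{\{\pi>0\}}\pi^pG(\kappa_0/\pi)\,d\nu\le C+C\kappa_0^{p-2}\int_Qf^2 .
\]
Let $N\to\infty$ and apply Fatou's lemma.
\end{proof}

\begin{corollary}\label{cor:cont}
Let $d\le4$ and let $w$ be optimal. If $\min(w,0)$ is continuous on $\overline Q$, then
$(f_w)_+\in L^p(Q)$ for some $p>p_d$.
\end{corollary}

\begin{proof}
Given $\delta>0$, take $\psi\in C^\infty(\overline Q)$ with
$\min(w,0)-\delta\le\psi\le\min(w,0)$. For large $\kappa$ we have
$\cP\psi\le\kappa\rho_*^2\le\cP w^\kappa$ on $\{\psi>w^\kappa\}\subset E_\kappa$. By
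\eqref{kato}, $\psi\le w^\kappa\le w$. The function $m$ is Lipschitz, and it is
nonincreasing on $[0,\infty)$. Hence $m(w^\kappa)\ge m(w)-C\delta$, and \eqref{ratio} holds
with $\sigma$ as close to $1$ as we wish.
\end{proof}

\section{Characterization of optimal controls}\label{sec:char}

For $\Lambda\ge0$ and $w\in X$ let
\[
\cJ_\Lambda(w)=\cJ(w)+\Lambda\int_Q(f_w+L)_- ,
\]
the last term being zero when $L=\infty$.

\begin{definition}[Subcritical point]
A point $z_0\in[0,T)\times\Omega$ is \emph{subcritical} for $f$ if, for every $\eps>0$ and
all sufficiently small $R$,
\[
\big|\{|f|>\eps R^{-2}\}\cap Q_R(z_0)\big|\le\eps\,|Q_R(z_0)| .
\]
\end{definition}

\begin{proposition}[Absence of concentration]\label{prop:noconc}
Let $d\le4$, let $w$ be optimal, and let $f=f_w$. Suppose that $L<\infty$, or that
$L=\infty$ and $\rho$ is nondecreasing. Then:
\begin{enumerate}
\item[(a)] $f$ is bounded below, and $w$ minimizes $\cJ_\Lambda$ on all of $X$ for some
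$\Lambda$;
\item[(b)] $w$ is continuous on $[T-\tau,T]\times\overline\Omega$ for some $\tau>0$;
\item[(c)] each point of $[0,T)\times\Omega$ is subcritical for $f$ or has a neighborhood
on which $w>0$ a.e.
\end{enumerate}
\end{proposition}

\begin{proof}
The proof occupies Appendix~\ref{app:A}.
\end{proof}

\begin{proposition}[Continuity at subcritical points]\label{prop:eps}
Let $d\le4$ and let $w$ minimize $\cJ_\Lambda$ on $X$. Then $w$ is H\"older continuous in a
relative neighborhood of every point that is subcritical for $f_w$.
\end{proposition}

\begin{proof}
The proof occupies Appendix~\ref{app:B}.
\end{proof}

\begin{theorem}[Regularity and optimality system]\label{thm:main}
Let $d\le4$, $\lambda>0$ and $\gamma\ge0$. Assume {\rm(\textbf{A1})--(\textbf{A3})} and one
of {\rm(\textbf{C1})--(\textbf{C3})}. Then \eqref{problem} has a minimizer. For every
minimizer $(u,f)$, the control $f$ is H\"older continuous on $\overline Q$ and $u$ is its
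only state. Moreover
\begin{equation}\label{proj}
f=\max\{-L,-\varphi/\lambda\},
\end{equation}
where $u,\varphi\in W^{2,1}_p(Q)$ for all $p<\infty$ and
\begin{equation}\label{system}
\begin{cases}
-\varphi_t-a(u)\Delta\varphi-2\dv\big(b(u)\varphi\nabla u\big)
+b'(u)|\nabla u|^2\varphi=u-u_d & \text{in }Q,\\
\varphi=0 & \text{on }\Sigma,\\
\varphi(T)=\gamma\,(u(T)-u_T) & \text{in }\Omega .
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Existence is Theorem~\ref{thm:exist}. We shall use the reflection $(u,f)\mapsto(-u,-f)$. It
replaces $a(s),b(s),\rho(s)$ by $a(-s),-b(-s),\rho(-s)$, changes the sign of the data, and
preserves optimality when $L=\infty$.

\smallskip\noindent\emph{Step 1: $f\in L^p(Q)$ for some $p>p_d$.}
Under (\textbf{C3}), condition \eqref{ratio} holds with $\sigma=\rho_*^2$. We apply
Theorem~\ref{thm:higher} to the problem and to its reflection.

Under (\textbf{C2}) we may suppose, by reflection, that $\rho$ is nondecreasing. So
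Proposition~\ref{prop:noconc} applies under both (\textbf{C1}) and (\textbf{C2}). By its
parts (b) and (c) and Proposition~\ref{prop:eps}, the function $\min(w,0)$ is continuous on
$[0,T]\times\Omega$. By part (a), $\cP w\ge-C$. Hence $w\ge\underline w$, where
$\underline w\in X$ solves $\cP\underline w=-C$. The function $\underline w$ is continuous
on $\overline Q$ and vanishes on $\overline\Sigma$. So $\min(w,0)$ is continuous on all of
$\overline Q$. Corollary~\ref{cor:cont} and the lower bound for $f$ finish this step.

\smallskip\noindent\emph{Step 2: the optimality system.}
Lemma~\ref{lem:adj} now gives $\int_Q(f-r(w)q)(k-f)\ge0$ for all $k\in L^p(Q)$ with
$k\ge-L$. Thus $f=\max\{-L,r(w)q\}$, which is bounded. By Lemmas~\ref{lem:P}
and~\ref{lem:adj}, the state is unique and $w,q\in W^{2,1}_p(Q)$ for all $p<\infty$. In
particular $f$ is H\"older continuous.

Put $\varphi=-\lambda\rho(u)q$. Using $a\rho'=-b\rho$ and \eqref{model}, the left-hand side
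of the equation in \eqref{system} equals
\[
-\lambda\big[\rho(u)(-q_t-a(u)\Delta q)-\rho'(u)fq\big].
\]
Since $Ar'(w)=\rho'(u)/\rho(u)$, this is $u-u_d$ by \eqref{adj}.
\end{proof}

\begin{remark}[The control space]
By \eqref{proj}, $f\in H^1(0,T;L^2(\Omega))$. The time regularity imposed on admissible
controls in \cite{ML} is here a consequence of optimality.
\end{remark}

For the remaining unconstrained cases we have the following weaker statement.

\begin{corollary}[Partial regularity]\label{cor:partial}
Let $d\in\{3,4\}$ and $L=\infty$, and assume only {\rm(\textbf{A1})--(\textbf{A3})}. Every
optimal state is locally H\"older continuous outside a relatively closed subset of $Q$ of
zero $(d-2)$-dimensional parabolic Hausdorff measure.
\end{corollary}

\begin{proof}
By Chebyshev's inequality, $z_0$ is subcritical if $R^{2-d}\int_{Q_R(z_0)}f^2\to0$. As
$f^2\in L^1(Q)$, Vitali's covering lemma shows that the other points form a null set for
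that measure. Apply Proposition~\ref{prop:eps}.
\end{proof}

\section{A singular optimal control}\label{sec:sing}

The example is built on a self-similar solution of the optimality system. Let
\[
s=\frac t{t+|x|^2},\qquad F(s)=12s+24s^2,\qquad q^\sharp=\frac{F(s)}t .
\]
The profile $F$ is the rational blow-up profile for $q_t=\Delta q+q^2$ from
\cite[Chapter IV]{SGKM}, taken in the formal dimension $21/2$.

\begin{lemma}[Self-similar solution]\label{lem:profile}
Let $d\ge12$. There are a function $r$ as in Remark~\ref{rem:r} and a negative function
$W\in C^\infty([0,1])$ with $W_s>0$ such that $w^\sharp=W(s)$ satisfies
\begin{equation}\label{selfsim}
w^\sharp_t-\Delta w^\sharp=m(w^\sharp)q^\sharp,\qquad
-q^\sharp_t-\Delta q^\sharp=\tfrac12m'(w^\sharp)(q^\sharp)^2\qquad(t>0).
\end{equation}
With $w_*=W(0)$, the function $m=r^2$ is concave on $[w_*,\infty)$. Moreover $m''(w_*)=0$,
and $m''(\tau)\le-c(\tau-w_*)$ for $\tau\in[w_*,W(1)]$.
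\end{lemma}

\begin{proof}
The proof occupies Appendix~\ref{app:C}.
\end{proof}

\begin{theorem}[Failure in high dimension]\label{thm:singular}
Let $d\ge12$, $\Omega=B_2$, $T=\gamma=1$ and $a=1$. There exist $b\in C_c^\infty(\R)$
satisfying {\rm(\textbf{A2})} with monotone $\rho$, numbers $L<\infty$ and $\lambda>0$, and
data $u_0,u_T\in C_c^\infty(\Omega)$ and $u_d\in L^\infty(Q)$, for which \eqref{problem}
has exactly one minimizer $(\bar u,\bar f)$. The state $\bar u$ is discontinuous at
$(0,0)$, and
\[
\bar f(t,x)\ge\frac c{t+|x|^2}\qquad\text{for }|x|<1 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the data.} Take $r$ from Lemma~\ref{lem:profile}, and
$\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $B_1$. Define
\[
\bar w=\chi w^\sharp,\qquad \bar q=\frac{\cP\bar w}{m(\bar w)},\qquad
\bar f=r(\bar w)\bar q,\qquad
\bar g=-\bar q_t-\Delta\bar q-\tfrac12m'(\bar w)\bar q^2 .
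\]
These functions are smooth on $\overline Q\setminus\{(0,0)\}$ and vanish near $\Sigma$. For
$|x|<1$ we have $\bar q=q^\sharp$ and $\bar g=0$. The derivatives $\bar q_t$ and
$D^2\bar q$ are $O((t+|x|^2)^{-2})$, so $\bar q\in W^{2,1}_2(Q)$ because $d>6$. The same
holds for $\bar w$.

Let $w_0=\chi w_*$, let $\bar u$ correspond to $\bar w$, and choose $L$ with
$\bar f\ge-L$. Set
\[
u_d=\bar u+\lambda\rho(\bar u)\bar g,\qquad
u_T=\big(\bar u+\lambda\rho(\bar u)\bar q\big)(T).
\]
The stated properties of $\bar u$ and $\bar f$ are clear, and it remains to prove
optimality. The constants below do not depend on $\lambda$.

\smallskip\noindent\emph{Step 2: the control cost.} Let $w\in X$ be admissible and
$\xi=w-\bar w$. Pointwise,
$\frac12f_w^2\ge\bar q\,\cP w-\frac12m(w)\bar q^2$, with equality for $\bar w$. Integration
by parts gives
\begin{equation}\label{calib}
\frac12\int_Q(f_w^2-\bar f^2)\ge\int_\Omega(\bar q\xi)(T)+\int_Q\bar g\xi
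-\frac12\int_Q\bar q^2\mathcal R,
\end{equation}
where
\[
\mathcal R=m(w)-m(\bar w)-m'(\bar w)\xi=\int_w^{\bar w}(\tau-w)m''(\tau)\,d\tau .
\]
We claim that $\mathcal R\le0$ in $N=\{t+|x|^2<\delta\}$ for small $\delta$. Where
$w\ge w_*$, this is concavity. The maximum principle gives $w\ge w_*-Lt$ everywhere. So,
where $w<w_*$, Lemma~\ref{lem:profile} yields $\mathcal R\le C(Lt)^3-cs^3$. This is
nonpositive for small $\delta$, since $s\ge t/\delta$ in $N$. Outside $N$ we have
$\bar q^2\mathcal R\le C\xi^2$.

\smallskip\noindent\emph{Step 3: the tracking cost.} Let $e=u-\bar u$. By the choice of the
targets,
\[
\cT(w)-\cT(\bar w)=\frac1{2\lambda}\Big(\int_Qe^2+\int_\Omega e(T)^2\Big)
-\int_Q\bar g\rho(\bar u)e-\int_\Omega\big(\bar q\rho(\bar u)e\big)(T).
\]
Add this to \eqref{calib}, and use $|\xi|\le|e|$ and $|\xi-\rho(\bar u)e|\le Ce^2$. We get
\[
\cJ(w)-\cJ(\bar w)\ge\frac1{2\lambda}\int_Ne^2
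+\Big(\frac1{2\lambda}-C\Big)\Big(\int_{Q\setminus N}e^2+\int_\Omega e(T)^2\Big).
\]
For small $\lambda$ this is positive unless $w=\bar w$.
\end{proof}

\begin{remark}[The target does not cause the singularity]
The target $u_d$ is smooth except at $(0,0)$. The last inequality shows that
$(\bar u,\bar f)$ remains optimal when $N$ is removed from the tracking integral. All the
data that enter the problem are then smooth.
\end{remark}

\section{Conclusions and open problems}\label{sec:concl}

Under (\textbf{A1})--(\textbf{A3}), optimal $L^2$ controls for \eqref{model} are regular
without any constraint for $d\le2$. For $d=3,4$ they are regular under each of
(\textbf{C1})--(\textbf{C3}), although the state equation may be ill posed on the
admissible set. Theorem~\ref{thm:singular} shows that some restriction on the dimension is
needed under (\textbf{C1}), in contrast with the semilinear case \cite{CW}.

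We have not settled three questions. The first is whether the singular set in
Corollary~\ref{cor:partial} can be nonempty. This could happen only for a density that is
not monotone and violates (\textbf{C3}). The second is the range $5\le d\le11$. The third
is whether Theorem~\ref{thm:main} extends to an unbounded diffusivity, or to a density
that tends to zero at infinity.

\appendix

\section{Proof of Proposition~\ref{prop:noconc}}\label{app:A}

Write $\ell(k)=k^2/2+\Lambda(k+L)_-$. The functional $\cJ_\Lambda$ has a minimizer on $X$,
as in Theorem~\ref{thm:exist}. For the moment, let $w$ be any such minimizer and let
$f=f_w$. Comparison with the uncontrolled state bounds $\|f\|_{L^2}$ independently of
$\Lambda$. We fix $\Lambda$ in Estimate II, and the constants up to that point do not
depend on it.

Let $w_n$ minimize
\[
\cJ_\Lambda(\tilde w)+\int_Q\sqrt{1+(\beta(\tilde w)-\beta(w))^2}
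\qquad\text{over }\{\tilde w\in X:|f_{\tilde w}|\le n\},
\]
and put $f_n=f_{w_n}$. Define $\hat w_n\in X$ by letting $\cP\hat w_n$ be the truncation of
$\cP w$ at $\pm\rho_*n$. These functions are admissible for the problems above. By
Lemma~\ref{lem:P} and dominated convergence, $\hat w_n\rightharpoonup w$ and
$f_{\hat w_n}\to f$ in $L^2$.

Comparison with $\hat w_n$ gives $\cJ_\Lambda(w_n)\to\cJ_\Lambda(w)$ and
$w_n\rightharpoonup w$. Each term of $\cJ_\Lambda$ is weakly lower semicontinuous, so
$\|f_n\|_{L^2}\to\|f\|_{L^2}$. Thus
\[
f_n\to f\quad\text{strongly in }L^2(Q).
\]
From now on $n$ is large, so that $\|f_n\|_{L^2}\le\|f\|_{L^2}+1$.

The proximal term adds a function of modulus at most one to the source in
Lemma~\ref{lem:adj}. So there is $q_n$, in $W^{2,1}_p(Q)$ for all finite $p$, with
\begin{equation}\label{adjn}
-\partial_tq_n-A_n\Delta q_n=A_nr'(w_n)f_nq_n+g_n,\qquad q_n|_\Sigma=0,\qquad
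q_n(T)=g_T(w_n).
\end{equation}
Here $A_n=1/\beta'(w_n)$. By \eqref{gbound} and (L2), $g_n$ is bounded in $L^{d+1}(Q)$ and
in $L^\infty(0,T;L^2)$, and $q_n(T)$ is bounded in $H^1_0$.

Since $\ell$ is strictly convex, the first-order condition reads
\[
f_n=\cH_n'\big(r(w_n)q_n\big),\qquad \cH_n(s)=\max_{|k|\le n}\big(sk-\ell(k)\big),
\]
where $\cH_n\in C^1(\R)$. We have $\cH_n'(s)=\min(s,n)$ for $s\ge0$, and
$s\le\cH_n'(s)\le0$ for $s\le0$. Also $\cH_n'(s)\ge-L$ for $s\ge-\Lambda$. In particular,
$|f_n|\le|q_n|$ and $f_nq_n\ge0$.

\begin{center}\textbf{ESTIMATE I (near the final time)}\end{center}

Multiply \eqref{adjn} by $-\Delta q_n$ and use $H^1_0(\Omega)\subset L^4(\Omega)$. This
gives
\[
-\frac d{dt}\|\nabla q_n\|_{L^2}^2\le C\big(\|q_n\|_{L^4}^4+\|g_n\|_{L^2}^2\big)
\le C\big(1+\|\nabla q_n\|_{L^2}^4\big).
\]
Hence $q_n$ and $f_n$ are bounded in $L^\infty(T-2\tau,T;L^4)$ for some fixed $\tau>0$. As
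$4>p_d$, (L1) shows that the $w_n$ are bounded in a H\"older space on
$[T-\tau,T]\times\overline\Omega$. Therefore $w$ is continuous there, and
$\|q_n(T)\|_{L^\infty}\le C$.

\begin{center}\textbf{ESTIMATE II (lower bound)}\end{center}

We show that
\begin{equation}\label{lower}
q_n\ge-C_0\quad\text{in }Q .
\end{equation}
If $L=\infty$ and $\rho$ is nondecreasing, then $r'(w_n)f_nq_n\ge0$. So \eqref{lower}
follows from (L3), with time reversed, and $f\ge-C_0$.

Let $L<\infty$, and suppose that $q_n\ge-\Lambda$ on $[t_1,T]\times\Omega$. There we have
$|f_n|\le L$ wherever $q_n<0$. So (L3) gives $q_n\ge-C_0$ on $[t_1,T]\times\Omega$, with
$C_0\ge\sup_n\|q_n(T)\|_{L^\infty}$ independent of $n$, $t_1$ and $\Lambda$. Fix
$\Lambda=C_0+1$. Since $q_n$ is continuous on $\overline Q$, continuation backward from $T$
proves \eqref{lower}. It follows that $f_n\ge-L$, and hence $f\ge-L$.

Thus every minimizer of $\cJ_\Lambda$ satisfies the constraint, and $\min_X\cJ_\Lambda$ is
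the optimal value of the constrained problem. Consequently every optimal $w$ minimizes
$\cJ_\Lambda$. We may therefore take for $w$ the function in the proposition. Parts (a)
and (b) are proved.

\begin{center}\textbf{ESTIMATE III (the Hamiltonian)}\end{center}

Let
\[
H_n(t)=\int_\Omega\Big[\cH_n\big(r(w_n)q_n\big)-\nabla q_n\cdot\nabla w_n\Big]dx .
\]
Omitting the index $n$, and using \eqref{weq} and \eqref{adjn}, we compute
\[
H'=\int_\Omega\big[q_t(rf+\Delta w)+w_t(r'fq+\Delta q)\big]
=-\int_\Omega g\,\beta'(w)w_t .
\]
The right-hand side is bounded in $L^1(0,T)$, and $H_n(T)\le C$. So $H_n(0)\le C$. Now use
$\Delta w_0\in L^\infty$, \eqref{lower} and $\cH_n(s)\ge\frac12s_+\min(s_+,n)$. They give
\[
\int_\Omega q_n(0)_+\min\{q_n(0)_+,n\}\le C+C\int_\Omega q_n(0)_+ .
\]
For large $n$ the last term can be absorbed. Along a subsequence, therefore,
\begin{equation}\label{q0}
\min\{q_n(0)_+,n\}\rightharpoonup q^0\quad\text{in }L^2(\Omega).
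\end{equation}

\begin{center}\textbf{ESTIMATE IV (propagation into the past)}\end{center}

Suppose that $z_0=(t_0,x_0)$ is not subcritical. As $f$ is bounded below, there are
$\eps\in(0,1)$ and a sequence of radii $R\to0$ with
$|\{f>\eps R^{-2}\}\cap Q_R(z_0)|>\eps|Q_R(z_0)|$. For each such $R$ and all large $n$, the
same inequality holds for $f_n$, and hence for $q_n$. Set
\[
D_R=\begin{cases}(t_0-3R^2,t_0-2R^2)\times B_R(x_0)&\text{if }t_0>0,\\
\{0\}\times B_R(x_0)&\text{if }t_0=0.\end{cases}
\]
We claim that, for small $R$ in the sequence and $n\ge n(R)$,
\begin{equation}\label{past}
q_n\ge cR^{-2}\quad\text{on }D_R,
\end{equation}
with $c>0$ independent of $R$ and $n$.

Let $Y(t,x)=R^2(q_n+C_0)(t_0+R^2t,x_0+Rx)\ge0$. By \eqref{adjn}, in the new variables,
\[
-Y_t-A_n\Delta Y\ge-CY^2-G,\qquad G=CR^4(1+|g_n|),\qquad \|G\|_{L^{d+1}}\le CR^2 .
\]
The function $y=1-e^{-Y}$ is an increasing concave function of $Y$, and $Y^2e^{-Y}\le2y$.
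Hence
\[
-y_t-A_n\Delta y+2Cy\ge-G .
\]
Moreover $y\ge1-e^{-\eps}$ on a fraction $\eps$ of the unit cylinder. If $t_0=0$, at least
half of this set lies in $\{t>\eps/2\}$. So (L4), with time reversed, gives $y\ge c-CR^2$
on the rescaled $D_R$. As $Y\ge y$, this proves \eqref{past}.

\medskip\noindent\emph{The case $t_0=0$.} By \eqref{q0} and \eqref{past}, $q^0\ge cR^{-2}$
a.e.\ on $B_R(x_0)$. Thus $\int_{B_R(x_0)}|q^0|^2\ge cR^{d-4}\ge c$ along the sequence.
This is impossible for a function in $L^2(\Omega)$. So all initial points are subcritical.

\medskip\noindent\emph{The case $t_0>0$.} Letting $n\to\infty$ in \eqref{past} gives
$f\ge cR^{-2}$ on $D_R$. So $v=\beta(w)$ satisfies
\[
v_t-\dv(A\nabla v)\ge cR^{-2}\mathbf 1_{D_R}-C .
\]
Let $i(R)$ be the essential infimum of $v$ on $Q_R(z_0)$. It is finite, since $\cP w\ge-C$,
and it does not decrease as $R\downarrow0$. Let $y$ solve
$y_t-\dv(A\nabla y)=R^{-2}\mathbf 1_{D_R}$ in $Q_{2R}(z_0)$, with zero parabolic boundary
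values. By scaling and the Green function bound in (L1), $y\ge c$ on $Q_R(z_0)$. The
comparison principle yields
\[
i(R)\ge i(2R)+c-CR^2
\]
along the sequence. Hence $i(R)\to+\infty$, and $w>0$ a.e.\ near $z_0$. This proves (c).
\qed

\section{Proof of Proposition~\ref{prop:eps}}\label{app:B}

We use cylinders $Q_R(z_0)$ with $R\le1$, $t_0+R^2<T$ and
$\overline{B_R(x_0)}\subset\Omega$. They are of two kinds. If $t_0\ge R^2$, let $w^\circ$
be the mean of $w$ on the cylinder. If $t_0=0$, let $w^\circ=w_0(x)$. The excess is
\[
\cE(z_0,R)=\Big(\frac1{|Q_R(z_0)|}\int_{Q_R(z_0)}|w-w^\circ|^2\Big)^{1/2}.
\]
Rescale parabolically, so that $Q_{sR}(z_0)$ becomes the cylinder or half-cylinder $\cC_s$
centered at the origin. In these variables put $\zeta=w-w^\circ$ and $\hat f=R^2f_w$. Then
\begin{equation}\label{scaled}
\beta'(w)\zeta_t-\Delta\zeta=r(w)\hat f+O(R^2),
\end{equation}
and $\zeta(0)=0$ in the case of a half-cylinder.

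Let $\xi\in W^{2,1}_2$ vanish outside $\cC_s$ and at the bottom of $\cC_s$. Let
$\hat f_\xi$ be the rescaled control of $w+\xi$. Divide the inequality
$\cJ_\Lambda(w)\le\cJ_\Lambda(w+\xi)$ by $R^{d-2}$. The penalty acquires a factor $R^2$,
and the tracking term a factor $R^4$. Since
$\|w\|_{L^2(\cC_1)}\le CR^{-(d+2)/2}\le CR^{-3}$, we obtain, with norms in $L^2(\cC_s)$,
\begin{equation}\label{almost}
\|\hat f\|^2\le\|\hat f_\xi\|^2+CR\big(\|\hat f_\xi-\hat f\|+\|\xi\|+\|\xi\|^2\big).
\end{equation}

\begin{center}\textbf{ESTIMATE I (Caccioppoli inequality)}\end{center}

With $\cE=\cE(z_0,R)$, we show that
\begin{equation}\label{cacc}
\|\zeta\|_{W^{2,1}_2(\cC_{1/2})}+\|\hat f\|_{L^2(\cC_{1/2})}\le C(\cE+R).
\end{equation}
Let $e(s)=\int_{\cC_s}(\zeta_t^2+|D^2\zeta|^2)$. For $1/2\le s<s'\le1$, put
$\delta=s'-s$. Take a standard cutoff $\eta$ that equals $1$ on $\cC_s$ and is supported in
$(-s'^2,s'^2)\times B_{s'}$. Set
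\[
N=\delta^{-2}\|\nabla\zeta\|_{L^2(\cC_{s'})}^2+\delta^{-4}\cE^2+R^2 .
\]
Estimate \eqref{L2} for $\eta\zeta$ gives
$e(s)\le C(\|\hat f\|^2_{L^2(\cC_{s'})}+N)$. Next take $\xi=-\eta\zeta$ in \eqref{almost}.
Since $w+\xi=w^\circ+(1-\eta)\zeta$, we get
$\|\hat f\|^2_{L^2(\cC_{s'})}\le C(e(s')-e(s)+N)$. Combining the two,
\[
e(s)\le\frac C{C+1}\,e(s')+N .
\]
Interpolation in $x$ gives $N\le\eps e(s')+C_\eps\delta^{-4}\cE^2+R^2$ for every $\eps>0$.
Thus $e(s)\le\vartheta e(s')+C\delta^{-4}\cE^2+R^2$ with $\vartheta<1$. The iteration lemma
\cite[Lemma V.3.1]{Gi} gives $e(1/2)\le C(\cE^2+R^2)$, and \eqref{cacc} follows.

\begin{center}\textbf{ESTIMATE II (the excess becomes small)}\end{center}

Let $z_0$ be subcritical. We show that $\liminf_{R\to0}\cE(z_0,R)=0$. Given $\eps>0$,
H\"older's inequality and \eqref{cacc} give, for all small $R$,
\[
\|\hat f\|_{L^{3/2}(\cC_{1/2})}\le C\eps+C\eps^{1/6}(\cE+R).
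\]
In $\cC_{1/2}$ write $\beta(w)=v_1+v_2$, where $\partial_tv_1-\dv(A\nabla v_1)=r(w)\hat f$
with zero parabolic boundary values. For $d\le4$ the energy space embeds in $L^3$, so
$\|v_1\|_{L^2}\le C\|\hat f\|_{L^{3/2}}$.

The function $v_2$ solves the homogeneous equation. In a half-cylinder, its initial value
has Lipschitz constant at most $CR$. By (L1), for $\theta<1/4$, its oscillation on
$\cC_\theta$ is at most $C\theta^\alpha(\cE+R+\|v_1\|_{L^2})$ with some $\alpha\in(0,1)$.
As $\beta$ is bi-Lipschitz,
\[
\cE(z_0,\theta R)\le\big(C\theta^\alpha+C_\theta\eps^{1/6}\big)\big(\cE(z_0,R)+R\big)
+C_\theta\eps .
\]
Fix $\theta$ with $C\theta^\alpha\le1/4$. For small $\eps$, iteration gives
$\liminf_{R\to0}\cE(z_0,R)\le2C_\theta\eps$. Let $\eps\to0$.

\begin{center}\textbf{ESTIMATE III (decay of a small excess)}\end{center}

We claim that there are $\theta\in(0,1/4)$, $\eps_0>0$ and $C_1$ such that, for all
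cylinders of the two kinds,
\begin{equation}\label{decay}
\cE(z,R)\le\eps_0\quad\Longrightarrow\quad\cE(z,\theta R)\le\tfrac12\cE(z,R)+C_1R .
\end{equation}
The number $\theta$ is fixed below. If the claim fails for it, there are cylinders, all of
one kind, with
\[
\eps_k:=\cE(z_k,R_k)\to0,\qquad \cE(z_k,\theta R_k)>\eps_k/2+kR_k .
\]
Since $\cE(z_k,\theta R_k)\le C_\theta\eps_k$, we have $R_k/\eps_k\to0$. By \eqref{cacc}, a
subsequence of $\zeta_k/\eps_k$ converges weakly in $W^{2,1}_2(\cC_{1/2})$, and strongly in
$L^2$, to some $Z$. The norm of $Z$ is bounded independently of $\theta$.

The rescaled states differ from constants by $o(1)$ in $L^2$. So we may assume that
$\beta'(w)$ and $r(w)$ converge in measure to constants $B\in[1/a_1,1/a_0]$ and
$r_0\in[\rho_*,1]$. By \eqref{scaled}, $\hat f_k/\eps_k\rightharpoonup\psi/r_0$, where
$\psi=BZ_t-\Delta Z$.

For $\eta\in C_c^\infty(\cC_{1/2})$, the derivative in $L^2$ of
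$\tau\mapsto\hat f_{\tau\eta}$ at $\tau=0$ is
\[
\dot f=\frac{\beta'(w)\eta_t-\Delta\eta}{r(w)}
+\frac{\beta''(w)\zeta_t-r'(w)\hat f}{r(w)}\,\eta .
\]
By \eqref{almost}, $|\int\hat f\dot f|\le CR(\|\dot f\|+\|\eta\|)$. Along our sequence, the
second term of $\dot f$ is $O(\eps_k)$ in $L^2$. Divide by $\eps_k$ and pass to the limit.
We find $\int\psi(B\eta_t-\Delta\eta)=0$.

So $\psi$ solves a backward heat equation, and $|\psi|\le C$ on $\cC_{3/8}$. This also
holds in a half-cylinder, because the local estimate for a backward equation involves only
later times. In that case $Z(0)=0$ as well. By (L1), the oscillation of $Z$ on
$\overline{\cC_\theta}$ is at most $C\theta^\alpha$, with $C$ independent of $\theta$. Fix
$\theta$ with $C\theta^\alpha\le1/4$. Strong $L^2$ convergence now gives
$\limsup_k\cE(z_k,\theta R_k)/\eps_k\le1/4$, a contradiction.

\medskip\noindent\emph{Conclusion.} Let $z_0$ be subcritical. By Estimate II there is $R$
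with $\cE(z_0,R)<\eps_0$ and $C_1R\le\eps_0/2$. The first inequality persists for nearby
centers $z$ of the same kind. Iterating \eqref{decay} gives
$\cE(z,\varrho)\le C\varrho^{\alpha'}$ for $\varrho\le R$, where $\theta^{\alpha'}=1/2$. If
$t_0>0$, Campanato's characterization of H\"older spaces finishes the proof.

If $t_0=0$, we must also treat nearby centers $z=(t,x)$ with $t>0$. For
$\varrho\ge\sqrt t$ we have $Q_\varrho(z)\subset Q_{2\varrho}(0,x)$. Since $w_0$ is
Lipschitz, the mean square oscillation of $w$ on $Q_\varrho(z)$ is at most
$C\varrho^{2\alpha'}$. In particular $\cE(z,\sqrt t)\le Ct^{\alpha'/2}\le\eps_0$ for small
$t$. Iterating \eqref{decay} from the radius $\sqrt t$ gives the same bound for
$\varrho<\sqrt t$, and Campanato's criterion applies again. \qed

\section{Proof of Lemma~\ref{lem:profile}}\label{app:C}

Let $y=|x|/\sqrt t$, so that $s=1/(1+y^2)$. On profiles, a prime denotes $d/dy$ and
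$\Delta$ denotes the radial Laplacian. We have
\[
\tfrac y2s'=-s(1-s),\qquad (s')^2=4s^3(1-s),\qquad
-\Delta s^j=s^{j+1}\big(2dj-4j(j+1)(1-s)\big).
\]
With $k=2d-21\ge3$, these identities give
\[
F+\tfrac y2F'-\Delta F=F^2+12k\,s^2(1+4s)=KF^2,
\]
where
\[
K=1+\frac k{12}\,\frac{1+4s}{(1+2s)^2},\qquad K_s=-\frac{2k}3\,\frac s{(1+2s)^3}.
\]
Thus $-q^\sharp_t-\Delta q^\sharp=K(q^\sharp)^2$. Let $\omega=y^{d-1}e^{y^2/4}$, and let
$M$ be the smooth radial solution of the linear equation
\begin{equation}\label{Meq}
-(\omega M'/K)'=2\omega FM,\qquad M|_{y=0}=1 .
\end{equation}

\smallskip\noindent\emph{Step 1: $M$ is positive.} For $\Theta=s^4$ one computes
\[
\frac{-K(\omega\Theta'/K)'}{\omega\Theta}-2KF
=4(1-2s)(1-4s)+\frac{2ks}{1+2s}+16s^2(1-s)\frac{K_s}K .
\]
We have $K\ge1$, $(1+2s)^2\ge8s$ and $s(1-s)\le1/4$. So the last term is at least
$-\frac{ks}{3(1+2s)}$, and the right-hand side is at least
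\[
4(1-2s)(1-4s)+\frac{5s}{1+2s}.
\]
The first summand is negative only for $1/4<s<1/2$. There it is at least $-1/2$, while the
second is at least $5/6$. Hence $\Theta$ is a supersolution of \eqref{Meq}.

As long as $M>0$, the quantity $\omega(M'\Theta-M\Theta')/K$ is therefore nondecreasing,
and it vanishes at $y=0$. So $M/\Theta$ is nondecreasing, and $M$ never vanishes. For
$y>0$ it follows that
\[
0<-M'(y)=\frac{2K}\omega\int_0^y\omega FM
\le\frac{2KM}{\omega\Theta}\int_0^y\omega F\Theta\le\frac{C\,M(y)}{(1+y)^3}.
\]
Thus $M$ decreases to a limit $M_\infty>0$ as $y\to\infty$.

\smallskip\noindent\emph{Step 2: regularity in $s$.} As a function of $(t,x)$, $M$ solves
\[
K^{-1}M_t-\dv(K^{-1}\nabla M)=2q^\sharp M .
\]
Near $\{t=0,\ |x|=1\}$ the coefficients are smooth, and $M$ takes the constant initial
value $M_\infty$ continuously. By Schauder theory, $M$ is smooth up to $t=0$ there. So $M$
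is a smooth function of $s$ at $s=0$, and the equation gives $M_s=24KM_\infty>0$ at that
point. At $s=1$, smoothness follows from radial symmetry, and $M_s>0$ because $M''<0$ at
$y=0$. Hence $M\in C^\infty([0,1])$ as a function of $s$, and $M_s>0$ on $[0,1]$.

\smallskip\noindent\emph{Step 3: the coefficient.} Define $W$, up to an additive constant,
by $W_s=M_s/(2K)$. Define $m$ on the range of $W$ by $m(W)=M$. Then $m'(W)=2K$, and
\eqref{Meq} becomes $-\Delta W-\frac y2W'=MF$. This proves \eqref{selfsim}. Moreover
$m''(W)=2K_s/W_s$, which gives the assertions about $m''$ on the range of $W$.

At the upper endpoint we have $m'>0$ and $m''<0$. So $m$ extends to the right as a smooth,
concave, nondecreasing function that is eventually constant. Extend it to the left as a
smooth, positive, nondecreasing function that is constant near $-\infty$.

The equations \eqref{selfsim} are unchanged if $W$ and $M$ are multiplied by the same
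positive constant, or if $W$ is translated, with $m$ transformed accordingly. In this way
we arrange that $m=1$ on $[0,\infty)$. Then $W<0$, and $r=\sqrt m$ has the required
properties. \qed

\end{document}
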